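# SEX AND PORTFOLIO VARIANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Edhan, Hellman, and Sherill-Rofe argue that, when selection variation vanishes and the optimal sexual genotype beats the market, a finite asexual population is unlikely to outgrow a sexual one if the genome is long. We give a short, self-contained proof from two telescoping products and Chebyshev's inequality. It uses no regret bound, induction over loci, or exponential martingale inequality. The original statement leaves the order of two limits open. We prove it in the order used in the original argument, under the same hypotheses. We also prove it in the opposite order when the variation vanishes uniformly in time and the optimal alleles are unique, and show by example that neither condition can be dropped.

Keywords: Evolution, Sexual Reproduction, Second Moment Method

## 1. INTRODUCTION

Picture an asexual population as a fund that buys a few stocks at random on its first day and never trades again. The fund cannot grow faster than the best stock it bought. If returns vary little from stock to stock, even that stock is likely to be close to the market average. A rival who beats the market by a fixed margin is then likely to beat the fund.

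This reasoning suffices for the main result, Theorem 6, of Edhan, Hellman, and Sherill-Rofe (2015), henceforth EHS, where the rival is a sexual population. Their paper belongs to a line of work that views selection as on-line learning; see Chastain et al. (2014) and Meir and Parkes (2015). The theme is continued in Edhan, Hellman, and Sherill-Rofe (2017) and Edhan, Hellman, and Nehama (2020). Our numbering and comparisons refer to the 2015 text, which contains the only proof of the theorem that we have seen.

EHS identify the growth rates of the two populations using the regret bound for the Hedge algorithm of Freund and Schapire (1997), an induction over loci, and the Azuma–Hoeffding inequality. They then compare these rates through the exponential moments of a process indexed by both generations and loci. Here each growth rate is read off from a telescoping product, and the comparison needs only a variance, computed one generation at a time.

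The ingredients are classical. Telescoping is standard in portfolio theory (Cover (1991)) and in the Bayesian reading of the replicator equation (Shalizi (2009)). Splitting a variance into orthogonal increments is the first step in the usual proof of the Efron–Stein inequality (Boucheron, Lugosi, and Massart (2013), Section 3.1). From EHS we keep the revealing of loci one by one, the use of Fatou's lemma, and the reduction to a single random founder.

One qualification is needed. The theorem involves a limit in the genome length $\ell$ and a limit in the time horizon $T$. The argument of EHS fixes a large $T$ and lets $\ell\to\infty$, and Theorem 1(a) below proves that assertion in full. The word 'eventually' in their statement suggests letting $T\to\infty$ first. Read that way, the assertion is false without uniformity in time (Example 1), and Theorem 1(b) is the corrected form. The uniformity is automatic in fixed or stationary environments. One argument gives both parts.

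## 2. PRELIMINARIES

**2.1. Genotypes and Growth Rates.** There are $\ell$ loci, with disjoint finite sets of alleles $L_1,\dots,L_\ell$. The genotype space is $\Gamma=L_1\times\dots\times L_\ell$. In generation $t$, genotype $g$ has growth rate $\rho_g^t=\zeta v_g^t$, where $\zeta$ is the number of zygotes per capita and the viabilities satisfy $0<v^*\le v_g^t\le 1$. (EHS likewise take growth rates to be positive in proving their Theorem 6.)

The *environment* is the random sequence of landscapes $\rho^t=(\rho^t_g)_{g\in\Gamma}$. Its law is arbitrary and may depend on $\ell$. Let $G$ be a uniformly random genotype, independent of the environment, and put

$$X_T(g):=\frac1T\sum_{t=1}^T\ln\rho_g^t,\qquad \mu_T:=\mathbb E\,X_T(G).$$

We call $\mu_T$ the *market rate*.

**2.2. Populations.** A population whose zygotes have genotypic frequencies $p^t$ grows in generation $t$ by the factor $\bar\rho^t:=\sum_g p_g^t\rho_g^t$. Its *cumulative growth rate* is $\frac1T\sum_{t\le T}\ln\bar\rho^t$. We denote this rate by $A_T$ for the asexual population and by $B_T$ for the sexual one.

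The asexual population starts from a set $\Omega_0$ of $k$ founders. Each founder is uniform on $\Gamma$ and independent of the environment; they may be drawn with or without replacement. The support of $p^1$ is $\Omega_0$, and

$$p_g^{t+1}=p_g^t\,\rho_g^t/\bar\rho^t. \tag{1}$$

In the sexual population, an allele $a$ has frequency $q_a^t:=\sum_{g\ni a}p_g^t$ and *portfolio growth* $\rho_a^t:=\sum_{g\ni a}p_g^t\rho_g^t/q_a^t$. Every allele is present initially. Mating reshuffles the alleles of the survivors without changing their frequencies, so

$$q_a^{t+1}=q_a^t\,\rho_a^t/\bar\rho^t. \tag{2}$$

EHS adopt these dynamics for finite as well as infinite populations (their Sections 6.1 and 6.2). We assume nothing else about mating. In particular, $p^t$ may be random and sparse.

## 3. THE FINITE POPULATION MODEL

Proofs are in the Appendix.

**3.1. Sexually Reproducing Populations.**

**Definition 1.** An allele $a^*$ is *optimal in hindsight* if every other allele $a$ at its locus satisfies

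$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\left(\ln\rho^t_{a^*}-\ln\rho^t_a\right)\ge0. \tag{3}$$

The genotype $g^S$ consists of an optimal allele at each locus. There are *no ties* if all the inequalities (3) are strict for these alleles. ◆

This is Definition 7 of EHS, applied to the portfolio growth rates of the population at hand. Having no ties corresponds to their arg max being unique. As in their proof, we take $g^S$ and $\Psi_S:=\lim_T X_T(g^S)$ to exist, and treat $\Psi_S$ as a constant. Section 5.2 allows it to be random.

**Proposition 1.** *If there are no ties, then $B_T\to\Psi_S$.*

**3.2. Asexually Reproducing Populations.**

**Proposition 2.** *For every $T$,*

$$e^{TA_T}=\sum_{g\in\Omega_0}p_g^1\,e^{TX_T(g)}.$$

*In particular, $A_T\le\max_{g\in\Omega_0}X_T(g)$.*

**3.3. The Advantage of Sexual Reproduction.** We now state the two hypotheses of EHS, their Equations (29) and (30).

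For each generation $t$, choose an order of the loci. Let $R_{t,0}:=\mathbb E\ln\rho_G^t$. For $1\le i\le\ell$, let $R_{t,i}$ be the conditional expectation of $\ln\rho_G^t$ given the landscape $\rho^t$ and the alleles of $G$ at the first $i$ loci. Put $S_{t,i}:=R_{t,i}-R_{t,i-1}$ and

$$W_T:=\min\sum_{t=1}^T\sum_{i=1}^{\ell}\|S_{t,i}\|_\infty^2,$$

where the minimum is over the choices of orders.

**Definition 2.** *Selection variation vanishes asymptotically* if $W_T/T\to0$ as $\ell\to\infty$, for each $T$. It vanishes *uniformly* if this convergence is uniform in $T$. ◆

For fixed $T$ the normalisation is immaterial, and EHS write $W_T=o(T^2)$. If the landscapes are identically distributed, then $W_T/T=W_1$ and the two notions agree.

**Definition 3.** The genotype $g^S$ *beats the market* if

$$b:=\mathbb E\Big[\liminf_{T\to\infty}\big(\Psi_S-X_T(G)\big)\Big]>0.\qquad ◆$$

**Theorem 1.** *Suppose that $g^S$ beats the market, and let $0<\delta<b$. Then there is a $T_0$ such that $\Psi_S>\mu_T+\delta$ for all $T\ge T_0$, and the following hold.*

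*(a) For every $T\ge T_0$,*

$$\mathbb P(A_T\ge\Psi_S)\le\mathbb P\Big(\max_{g\in\Omega_0}X_T(g)\ge\Psi_S\Big)\le\frac{k}{\delta^2}\cdot\frac{W_T}{T}.$$

*Hence, under asymptotically vanishing selection variation, these probabilities tend to $0$ as $\ell\to\infty$ with $k,\delta,T_0,T$ held fixed.*

*(b) If almost surely there are no ties, then*

$$\mathbb P(A_T\ge B_T\text{ for all large }T)\le\frac{k}{\delta^2}\liminf_{T\to\infty}\frac{W_T}{T}.$$

*Hence, under uniformly vanishing selection variation, the probability that the asexual population eventually outgrows the sexual one tends to $0$ as $\ell\to\infty$ with $k,\delta$ held fixed.*

Part (a) is the conclusion that EHS reach in their Equation (64) and the paragraph after it, where the same four constants are held fixed. It uses only the number $\Psi_S$. It therefore applies however ties are broken, and whether $g^S$ is computed from a finite or an infinite population.

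We do not recover their intermediate bound (63), which is incorrect. In a fixed landscape, its left-hand side is positive and independent of $T$, while its right-hand side tends to $0$ as $T\to\infty$. The same genotype is used in every generation, so increments from different generations need not form a martingale difference sequence. Our proof assumes no relation between generations.

**3.4. Why the Conditions Are Needed.** The following examples play no part in the proof. In both, the sexual population starts from the uniform distribution and mates in exact Mendelian proportions, as in the model in which EHS define $g^S$. That is, the two parents are independent and a fair coin at each locus chooses between them.

**Example 1 (uniformity and margin).** Each locus has alleles $0$ and $1$. Choose generations $t_0<t_1<\cdots$ of density $d>0$. In all other generations, every viability is $0.1$. At $t_0$, let $v_g=9^{-g_1-g_2}$. At $t_1,t_2,\dots$, let

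$$v_g=u(g_1,g_2)\,e^{-(g_3+\dots+g_\ell)/(10\ell)},$$

where $u(1,1)=1$, $u(0,0)=0.9$, and $u(0,1)=u(1,0)=0.1$.

Selection and mating keep $(g_1,g_2),g_3,\dots,g_\ell$ independent. So allele $0$ is strictly optimal at every locus $j\ge3$.

Let $q$ be the common frequency of allele $1$ at the first two loci. Just after $t_0$ it equals $1/10$. As long as $q\le1/10$:

- a zygote with $g_1=1$ has $g_2=1$ with probability at most $(1+q)/2\le0.55$;
- a zygote with $g_1=0$ has $g_2=0$ with probability at least $1-q/(1-q)\ge8/9$.

At $t_1,t_2,\dots$ the portfolio growth at these loci is therefore at most $0.6\zeta$ for allele $1$ and at least $0.8\zeta$ for allele $0$. Thus $q$ keeps falling, $g^S=(0,\dots,0)$ with no ties, and

$$b\ge d\left(\ln0.9-\tfrac14\ln0.009\right)>d.$$

However, a founder with $g_1=g_2=1$ has viability at least $e^{-0.1}>0.9$ at $t_1,t_2,\dots$. By Propositions 1 and 2, the asexual population eventually leads with probability at least $1/4$, for every $\ell$.

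Take $t_n=\ell+1+n$. Then $W_T=0$ for $T\le\ell$, and all the hypotheses of part (a) hold with $\delta=T_0=1$. So part (b) needs uniformity in time.

Take instead $t_n=(n+1)\ell$. Each chosen generation contributes a bounded amount to $W_T$, so $\sup_TW_T/T=O(1/\ell)$. Also $b>0$ for every $\ell$. So part (b) needs the margin $\delta$ to be held fixed.

**Example 2 (ties).** Each locus has alleles $\pm1$, and $\ell\ge2$. Let $x=(g_1+\dots+g_\ell)/\ell$, and let $v_g=(2+x^2)/3$ at all times. By the symmetry $g\mapsto-g$, all allele frequencies stay at $1/2$ and all alleles tie. We may therefore take $g^S=(1,\dots,1)$, for which $b\ge\ln(6/5)$ by Jensen's inequality. Changing one allele changes $\ln v_g$ by at most $2/\ell$, so $W_T/T\le4/\ell$.

Let $m_t$ be the mean of $x^2$ among the zygotes, so that $m_1=1/\ell$. Selection multiplies this mean by at most $3/2$, and mating halves the mean of $g_ig_j$ for $i\ne j$. Hence

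$$m_{t+1}\le\tfrac34m_t+\tfrac1{2\ell},$$

which gives $m_t\le2/\ell$ for all $t$. Since $\bar\rho^t=\zeta(2+m_t)/3$, any founder with $\ell x^2>2$ outgrows the sexual population. By the central limit theorem, a given founder has this property with probability tending to a positive limit. So Proposition 1 and part (b) both fail if ties are broken arbitrarily.

**3.5. Conclusion.** The two hypotheses have separate roles. Vanishing selection variation keeps every asexual founder near the market rate, and beating the market puts $g^S$ above that rate. The sexual dynamic enters only through the fact that a strictly optimal allele displaces its competitors.

## 4. POSSIBLE DIRECTIONS FOR FURTHER RESEARCH

1. Allow genetic drift, under which Equation (2) is only approximate and alleles can be lost.
2. Find a substitute for $\Psi_S$ when alleles tie. Lasting polymorphism is not confined to symmetric examples: Weissman (2026) finds stable instances under constant selection in a continuous-time haploid model.

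## 5. APPENDIX

**5.1. Proofs of Propositions and Theorem.**

**Proof of Proposition 1.** Let $a^*$ be an allele of $g^S$ and let $a$ be another allele at the same locus. By Equation (2) and the strict form of (3),

$$q_a^{T+1}\le\frac{q_a^{T+1}}{q_{a^*}^{T+1}}=\frac{q_a^1}{q_{a^*}^1}\prod_{t=1}^T\frac{\rho_a^t}{\rho_{a^*}^t}\longrightarrow0.$$

Every genotype other than $g^S$ carries one of these finitely many alleles $a$, so $p^t_{g^S}\to1$. All growth rates lie in $[\zeta v^*,\zeta]$, so $\ln\bar\rho^t-\ln\rho^t_{g^S}\to0$. Averaging over $t$ gives $B_T-X_T(g^S)\to0$. ■

**Proof of Proposition 2.** Iterating Equation (1) gives $p_g^{T+1}e^{TA_T}=p_g^1e^{TX_T(g)}$. Sum over $g$. ■

**Proof of Theorem 1.** Use orders of the loci that attain $W_T$, and put

$$D_t:=\ln\rho_G^t-R_{t,0}=\sum_{i=1}^\ell S_{t,i}.$$

The summands are orthogonal: for $i<j$, the information revealed before step $j$ determines $S_{t,i}$, and given that information $S_{t,j}$ has mean zero. By convexity of the square,

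$$\mathbb E\big(X_T(G)-\mu_T\big)^2=\mathbb E\Big(\frac1T\sum_{t=1}^TD_t\Big)^2\le\frac1T\sum_{t=1}^T\mathbb E D_t^2=\frac1T\sum_{t=1}^T\sum_{i=1}^\ell\mathbb E S_{t,i}^2\le\frac{W_T}{T}. \tag{4}$$

Let $E_T$ be the event that some founder $g$ has $X_T(g)\ge\mu_T+\delta$. Chebyshev's inequality and a union bound give

$$\mathbb P(E_T)\le\frac k{\delta^2}\cdot\frac{W_T}T. \tag{5}$$

The variables $X_T(G)$ are bounded uniformly in $T$, so Fatou's lemma gives

$$\liminf_{T\to\infty}(\Psi_S-\mu_T)\ge b>\delta. \tag{6}$$

This provides $T_0$. For $T\ge T_0$, a founder with $X_T(g)\ge\Psi_S$ makes $E_T$ occur. Part (a) now follows from Proposition 2 and (5).

For part (b), Proposition 1 and (6) show that almost surely $B_T>\mu_T+\delta$ for all large $T$. If also $A_T\ge B_T$ for all large $T$, then by Proposition 2 the event $E_T$ occurs for all large $T$. This has probability at most $\liminf_T\mathbb P(E_T)$, and (5) completes the proof. ■

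**5.2. Other Readings of the Definitions.** The conventions of EHS admit three variants, which the argument also covers.

*Mean log gain.* EHS also score a generation by $\sum_gp_g^t\ln\rho_g^t$ in the asexual case, and by $\sum_{a\in L_j}q_a^t\ln\rho_a^t$ in the sexual case. By Jensen's inequality, each score lies between $\sum_gp_g^t\ln\rho_g^t$ and $\ln\bar\rho^t$. The inequality in Proposition 2 therefore persists. So does Proposition 1, because both bounds equal $\ln\rho^t_{g^S}+o(1)$ when $p^t_{g^S}\to1$. Theorem 1 is unchanged.

*A random benchmark.* Suppose that $\Psi_S$ is random. With no market hypothesis, the same proof gives the bounds of Theorem 1 for every $\delta>0$ and every $T$, with one extra term on the right. The term is $\mathbb P(\Psi_S-\mu_T\le\delta)$ in part (a) and $\mathbb P(\liminf_T(\Psi_S-\mu_T)\le\delta)$ in part (b). Here one may also centre at the realised market, taking $R_{t,0}=\mathbb E(\ln\rho_G^t\mid\rho^t)$ and $\mu_T=\frac1T\sum_{t\le T}R_{t,0}$, since (4) then holds verbatim.

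*The first increment of a generation.* Read literally, Equation (28) of EHS replaces $S_{t,1}$ by $R_{t,1}-R_{t-1,\ell}$ for $t\ge2$. Let $W_T'$ be the resulting sum. For $t\le T$, the difference $\ln\rho_G^t-R_{1,0}$ is a sum of $2t$ terms: from each generation, the first increment and the orthogonal sum of the others. By the Cauchy–Schwarz inequality, its second moment is at most $2TW_T'$. Hence $\mathbb ED_t^2\le2TW_T'$, and part (a) holds with $2TW_T'$ in place of $W_T/T$. For fixed $T$, this still tends to $0$ under their hypothesis.

## REFERENCES

Boucheron, S., G. Lugosi, and P. Massart (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, Oxford.

Chastain, E., A. Livnat, C. Papadimitriou, and U. Vazirani (2014), Algorithms, Games, and Evolution, *Proceedings of the National Academy of Sciences*, 111 (29), 10620–10623.

Cover, T. (1991), Universal Portfolios, *Mathematical Finance*, 1 (1), 1–29.

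Edhan, O., Z. Hellman, and I. Nehama (2020), Making the Most of Potential: Potential Games and Genotypic Convergence, Economics Discussion Paper EDP-2012, University of Manchester.

Edhan, O., Z. Hellman, and D. Sherill-Rofe (2015), Sex and Portfolio Investment, Discussion Paper 683, Federmann Center for the Study of Rationality, Hebrew University of Jerusalem.

Edhan, O., Z. Hellman, and D. Sherill-Rofe (2017), Sex with No Regrets: How Sexual Reproduction Uses a No Regret Learning Algorithm for Evolutionary Advantage, *Journal of Theoretical Biology*, 426, 67–81.

Freund, Y., and R. Schapire (1997), A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting, *Journal of Computer and System Sciences*, 55, 119–139.

Meir, R., and D. Parkes (2015), On Sex, Evolution, and the Multiplicative Weights Update Algorithm, *Proceedings of AAMAS 2015*, 929–937.

Shalizi, C. (2009), Dynamics of Bayesian Updating with Dependent Data and Misspecified Models, *Electronic Journal of Statistics*, 3, 1039–1074.

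Weissman, D. (2026), Constant Selection on Haplotypes Can Maintain Genetic Diversity and Lead to Cycles and Chaos, arXiv:2612.27555.
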